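# Crystallization and universal statistics of the zeros of Szegő polynomials of noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Szegő (Yule–Walker) polynomial of degree $n$ of a sample of length $N$ made of finitely many harmonics and noise. We determine the statistics of its zeros on the scale $1/n$, sampled around the unit circle. If $N/n\to\lambda\in(0,\infty)$ and the noise is stationary, ergodic, regular and of finite variance, the zeros converge to a mixing point process which depends only on $\lambda$. This follows from a locality theorem for polynomials orthogonal with respect to rapidly oscillating random measures. We then turn to independent, identically distributed noise of finite variance, with $\log N\ll n\ll N$. Without harmonics, all but $o(n)$ zeros lie on a locally perfect lattice, and $\lambda\log\lambda\,|z|^{2n}$, with $\lambda=N/n$, is asymptotically exponentially distributed. With harmonics the same holds if $N\log N\ll n^3$. For longer samples the lattice persists but the radial law changes.

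## I. Introduction

Let
$$X_p=\sum_{\nu=1}^K A_\nu a_\nu^{-p}+Y_p,\qquad 0\le p<N, \tag{1.1}$$
be a real sample. The number $K\ge0$ of harmonics, their amplitudes $A_\nu\neq0$ and the distinct points $a_\nu$ of the unit circle $\mathbb T$ are fixed, and $Y_p$ is a real noise. The sample autocovariances are the moments of the measure
$$d\mu=w\,dm,\qquad w(z)=\frac1N\Big|\sum_{p<N}X_pz^p\Big|^2, \tag{1.2}$$
where $dm=d\theta/2\pi$. The Szegő polynomial $\Phi_n$ of the sample is the monic orthogonal polynomial of degree $n$ for $\mu$. Its zeros $z_1,\dots,z_n$ lie in the open unit disc. They are the poles of the Wiener transfer function, and the roots of the autoregression fitted by the Yule–Walker equations.

A few zeros approach the points $a_\nu$ and are used for frequency estimation [1]. This paper concerns all the others. Fournier, Mantica, Mezincescu and Bessis [2] observed that for $1\ll n\ll N$ they resemble a one-dimensional crystal with universal statistics. To explain this, Mezincescu, Bessis, Fournier, Mantica and Aaron [3] replaced $\Phi_n$ by $z^n+N^{-1/2}\sum c_kz^{n-k}$, with independent Gaussian $c_k$. In that model the expected fraction of zeros with $|z|^{2n}>e^\xi$ tends to
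$$\Big(\frac1\xi-\frac1{e^\xi-1}\Big)\exp\Big(-\frac{\lambda\xi}{1-e^{-\xi}}\Big),\qquad\lambda=\frac Nn. \tag{1.3}$$
For fixed $\lambda$ this cannot be the law of the true zeros, since it puts the fraction $e^{-\lambda}/2$ outside the disc. The true coefficients come from inverting a random Toeplitz matrix, and the assumption $n\ll N$ does not make that matrix close to its mean in norm.

For roots actually fitted to data, the closest rigorous result known to us is due to Onatski and Uhlig [4]. They prove that the roots of a fitted autoregression equidistribute on $\mathbb T$ when $\log N\ll n\ll N^{1/3}$. Zaporozhets [5] recently characterized the measures whose zeros concentrate at $\mathbb T$. Both results concern the macroscopic scale. On the scale $1/n$, equal spacing is known for classes of exponentially decaying Verblunsky coefficients [6], and local laws are known for independent coefficients [7, 8]. The measure (1.2) belongs to neither class.

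In this paper we find the local laws for $\Phi_n$ itself. The zeros near $e^{i\theta}$ are described by the configuration
$$\mathcal Z_n^\theta=\{\zeta:\ \Phi_n(e^{i(\theta+\zeta/n)})=0\}$$
in the upper half-plane. For any object $\Xi_n^\theta$ depending on the data and on $\theta$, we write $\Xi_n^\theta\rightsquigarrow\Xi$ if
$$\int\psi(\theta,\Xi_n^\theta)\,dm\to\int\mathbb E\,\psi(\theta,\Xi)\,dm\quad\text{in probability} \tag{1.4}$$
for all bounded continuous $\psi$. Thus the limit is seen in a single sample, on every arc. Our statements do not concern any prescribed set of $o(n)$ zeros.

In Section III we treat general random measures $\mu_n$. Let $\mu_n^\theta$ be $\mu_n$ viewed on the real line through $x\mapsto e^{i(\theta+x/n)}$, normalized so that $w\,dm$ becomes $w(e^{i(\theta+x/n)})\,dx$.

**Theorem 1.** *Let $W(x)\ge0$ be a continuous, stationary, weakly mixing process with $\mathbb EW(0)=1$ and $\mathbb EW(0)^{-\delta}<\infty$ for some $\delta>0$. Let $\mu_n$ be random measures on $\mathbb T$ with infinite supports and tight masses. Suppose that, for an independent uniform $\theta$, $\mu_n^\theta$ converges in law, in the vague topology, to $gW(x)\,dx$, where $g>0$ is a random constant. Then the zeros of the $n$-th orthogonal polynomial of $\mu_n$ satisfy*
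$$\mathcal Z_n^\theta\rightsquigarrow\mathcal Z(W)=\{\zeta:\Psi(\bar\zeta)=0\},$$
*where $\Psi$ is the random entire function obtained from $W$ by the orthogonal projection (3.1).*

Ergodicity alone would not suffice. The weights $1+\frac12\cos n\theta$ and $1+\frac12\cos(n+1)\theta$ have the same local limit, but their polynomials are $z^n-\frac14$ and $z^n$.

The proof also gives the local limit of the orthonormal polynomials $\varphi_n$. For $W\equiv1$ it contains a known form of Rakhmanov's theorem [9, 10]: if $\mu'>0$ a.e., then $|\varphi_n|^2\mu'\to1$ in measure. Eichinger, Lukić and Woracek [11] derive limits of Christoffel–Darboux kernels from the local behavior of a measure. The kernel, however, determines $\varphi_n$ only up to a transformation which moves its zeros.

In Section IV we apply Theorem 1 to (1.2). We call the noise *regular* if $\mathbb E(Y_0\mid\mathcal F_{-\infty})=0$, where $\mathcal F_{-\infty}$ is its remote past. This covers all centered, square integrable causal functions of independent, identically distributed (iid) variables, with or without long memory. Let $B$ be a complex Brownian motion with $\mathbb E|B_1|^2=1$, and put
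$$G_\lambda(x)=\int_0^1e^{i\lambda xt}\,dB_t,\qquad \mathcal Z_\lambda=\mathcal Z(|G_\lambda|^2). \tag{1.5}$$

**Theorem 2.** *Let the noise be stationary, ergodic and regular, with $0<\mathbb EY_0^2<\infty$. If $n\to\infty$ and $N/n\to\lambda\in(0,\infty)$, then $\mathcal Z_n^\theta\rightsquigarrow\mathcal Z_\lambda$. The process $\mathcal Z_\lambda$ is mixing under real translations and has on average exactly one point per vertical strip of width $2\pi$. The empirical law of $(\arg z_j,\,-n\log|z_j|)$ converges in probability to $m\otimes\rho_\lambda$, where $\rho_\lambda$ is a probability measure on $(0,\infty)$ depending only on $\lambda$.*

The measure $\rho_\lambda$ is the true counterpart of (1.3). It does not depend on the signal, or on the spectrum or distribution of the noise. Since $\mathcal Z_\lambda$ is mixing, there is no crystal at finite $\lambda$.

In Section V we study the regime of [2, 3], writing $\lambda=N/n$ and $\ell=\log\lambda$. We say that the zeros *crystallize* if the empirical law, over $j$, of the configurations $\{\zeta:\Phi_n(z_je^{i\zeta/n})=0\}$ converges in probability to the point mass at $2\pi\mathbb Z$.

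**Theorem 3.** *Let the $Y_p$ be iid with mean $0$ and variance $1$, and let $n\to\infty$ and $\lambda\to\infty$. Assume $\log N=o(n)$ if $K=0$, and $N\log N=o(n^3)$ if $K\ge1$. Then the zeros crystallize, and for every $t>0$*
$$\frac1n\#\{j:\ \lambda\ell\,|z_j|^{2n}>t\}\to e^{-t}\quad\text{in probability}. \tag{1.6}$$
*In the coordinate $z=e^{i(\theta+\ell\omega/n)}$ the crystal lies at $\operatorname{Im}\omega=\frac12$. The zeros in $\operatorname{Im}\omega>\frac12$ converge, in the sense (1.4), to the determinantal process with kernel $-1/(\pi(\omega-\bar\omega')^2)$ on that half-plane.*

The law (1.6) is the limit of (1.3) for large $\lambda$. The prediction of the Gaussian model is therefore correct however slowly $\lambda$ grows, and with only two moments. The restriction involving $n^3$ is sharp.

**Theorem 4.** *Let the noise be as in Theorem 3 and let $K\ge1$. Suppose that $n\to\infty$ along a sequence on which $n/\sqrt{\lambda\ell}\to\beta\in[0,\infty)$ and $a_\nu^n\to u_\nu$. Then the zeros crystallize. The empirical law of $(\arg z_j,\,n|z_j|^n)$ converges in probability to the law of*
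$$\Big(\theta,\ \Big|\sum_\nu\frac{u_\nu}{1-\bar a_\nu e^{i\theta}}+\beta\eta\Big|\Big), \tag{1.7}$$
*where $\theta$ is uniform and $\eta$ is an independent standard complex Gaussian variable.*

An estimate of the prediction error needed in Section V is proved in the Appendix. We first fix notation.

## II. Notation and standard facts

Norms $\|\cdot\|_p$ refer to $m$. We put
$$\Phi_n^*(z)=z^n\overline{\Phi_n(1/\bar z)},\qquad\sigma_n^2=\int|\Phi_n|^2d\mu,\qquad\varphi_n^*=\Phi_n^*/\sigma_n,\qquad b_n=\Phi_n/\Phi_n^*.$$
The function $b_n$ is the Blaschke product with zeros $z_j$. For every trigonometric polynomial $f$ of degree at most $n$ we have the Bernstein–Szegő identity [12, Ch. 1]
$$\int f\,d\mu=\int f\,|\varphi_n^*|^{-2}dm. \tag{2.1}$$
If $T_k$ is the $k\times k$ Toeplitz matrix of moments of $\mu$, then
$$\sigma_k^2=\min\Big\{\int|M|^2d\mu:\ \deg M\le k,\ M(0)=1\Big\},\qquad\det T_k=\prod_{j<k}\sigma_j^2. \tag{2.2}$$

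The *spectrum* of a tempered function on $\mathbb R$ is the support of its Fourier transform, with $e^{itx}$ having spectrum $\{t\}$. By the Paley–Wiener–Schwartz theorem, $f$ has spectrum in $[0,1]$ exactly when it extends to an entire function satisfying, for some $C$ and $d$,
$$|f(\zeta)|\le C(1+|\zeta|)^d\max(1,e^{-\operatorname{Im}\zeta}). \tag{2.3}$$

Let $V(x)$ be an integrable stationary process and $\mathcal I$ the invariant $\sigma$-field. The ergodic theorem gives, almost surely, for all continuous $k(x)=O(x^{-2})$,
$$\frac1y\int k(x/y)V(x)\,dx\to\mathbb E[V(0)\mid\mathcal I]\int k\qquad(y\to\infty). \tag{2.4}$$

Configurations are counted with multiplicity and carry the vague topology. Holomorphic functions carry the topology of locally uniform convergence. The relation (1.4) is preserved by maps which are almost surely continuous at the limit. It is also preserved by errors which tend to zero in $\mathbb P\otimes m$-probability.

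We shall use the following **counting principle**. Suppose that $\mathcal Z_n^\theta-iy_n$ converges in the sense (1.4) to a stationary process, possibly depending on $\theta$, with one point per strip of width $2\pi$ on average. Attach to each $z_j\neq0$ its argument, its height $-n\log|z_j|-y_n$, and the configuration seen from it. Then the empirical law of these triples converges in probability to the corresponding (Palm) law of the limit.

To see this, take a uniformly continuous $0\le\psi\le1$ and a continuous, compactly supported $\chi\ge0$ with $\int\chi=2\pi$. The sum of $\psi$ over the triples, divided by $n$, equals
$$\int\sum_{\zeta\in\mathcal Z_n^\theta-iy_n}\chi(\operatorname{Re}\zeta)\,\psi\big(\theta+\tfrac1n\operatorname{Re}\zeta,\ \operatorname{Im}\zeta,\ \mathcal Z_n^\theta-iy_n-\zeta\big)\,dm .$$
Cutting off in $\operatorname{Im}\zeta$ and truncating the sum gives the required lower bound from (1.4). The lower bound for $1-\psi$ gives the upper bound, because the limit has total mass one.

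## III. Local limit of the zeros for general random measures

We assume the hypotheses of Theorem 1. The method follows stochastic homogenization [13]: $\Psi$ plays the role of the corrector, and Subsection E is a div–curl lemma. There is no ellipticity here, and we do not know in advance that the limit of the polynomials is integrable. Analyticity replaces both properties.

### A. The limiting function

For a random variable $U$ which is a function of $W$, let $U(x)$ be its value on the path translated by $x$. Let $\mathcal H_0$ be the span of the variables $(k*U)(0)$, where $U$ is bounded and $k$ is a Schwartz function with compact spectrum in $(0,1)$. Let $\mathcal H$ be the closure of $\mathcal H_0$ in $L^2(W(0)\,d\mathbb P)$. We define
$$\Psi=1-\operatorname{proj}_{\mathcal H}1,\qquad J=\Psi W,\qquad\kappa=\mathbb E|\Psi|^2W=\mathbb EJ. \tag{3.1}$$
Inside expectations, processes are evaluated at $0$.

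The variable $J$ is integrable, so $\int|J(x)|(1+x^2)^{-1}dx<\infty$ almost surely. By stationarity, the orthogonality of $\Psi$ to $\mathcal H_0$ reads $\mathbb E[U\int k\bar J\,dx]=0$ for all bounded $U$. By separability, almost surely
$$\int k\bar J\,dx=0\quad\text{for all Schwartz $k$ with compact spectrum in }(0,1). \tag{3.2}$$

### B. Compactness

Put $Q_n(\zeta)=\varphi_n^*(z)$ with $z=e^{i(\theta+\zeta/n)}$. Then
$$\frac{Q_n'}{Q_n}=\frac i2\big(1-H_n(z)\big),\qquad H_n(z)=\frac1n\sum_j\frac{1+\bar z_jz}{1-\bar z_jz}.$$
In the disc, $\operatorname{Re}H_n>0$ and $|b_n|\le1$. Hence, for $\zeta=x+iy$ with $y\ge0$,
$$\partial_y\log|Q_n(\zeta)|\ge-\tfrac12,\qquad|Q_n(\bar\zeta)|\le e^{y}|Q_n(\zeta)|. \tag{3.3}$$

Since $H_n(0)=1$ and $|H_n|^{1/2}\le\sqrt2\operatorname{Re}H_n^{1/2}$, the value of $H_n$ at $\zeta=i$ is tight. Holomorphic functions with positive real part which are bounded at one point are locally bounded. So $Q_n/Q_n(i)$ is tight in the upper half-plane, and by (3.3) it is tight as an entire function.

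Let $\chi\ge0$ be continuous and compactly supported, with integral one. The $\theta$-means of
$$\int\chi|Q_n|^2d\mu_n^\theta,\qquad\int\frac{dx}{(1+x^2)|Q_n|^2},\qquad\int\frac{d\mu_n^\theta}{1+x^2} \tag{3.4}$$
are $1$, $\pi\mu_n(\mathbb T)$ and $\pi\mu_n(\mathbb T)$, so all three are tight. Limits of $Q_n/Q_n(i)$ are nonzero entire functions, and $W>0$ a.e. The first quantity therefore shows that $|Q_n(i)|$ is tight. The second shows that $1/|Q_n(i)|$ is tight.

Pass to a subsequence on which $Q_n$, $\mu_n^\theta$ and the quantities (3.4) converge jointly in law, and realize the convergence almost surely. Write the limit of $Q_n$ as $g^{-1/2}Q$. The constant $g$ is the mean density of the limiting measure, so it is translation invariant, and the pair $(W,Q)$ is stationary. From now on $\mathcal I$ is the invariant $\sigma$-field of this pair. Fatou's lemma gives
$$\mathbb E|Q|^2W\le1. \tag{3.5}$$

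Let $f\ge0$ be a Schwartz function with spectrum in $[-1,1]$. Its $2\pi n$-periodization is a trigonometric polynomial of degree at most $n$ in $x/n$. Hence (2.1) gives $\int f|Q_n|^{-2}dx=\int f\,d\mu_n^\theta$. The third quantity in (3.4) controls the tails on the right. Almost surely, for all such $f$,
$$\int f|Q|^{-2}dx\le\int fW\,dx. \tag{3.6}$$

### C. Growth of the limit

By Hurwitz's theorem, $Q$ has no zeros in the upper half-plane. By the second bound in (3.4), $1/((\zeta+i)Q)$ belongs to the Hardy space $H^2$ of that half-plane. In particular $Q$ has no real zeros. The canonical factorization then gives
$$\log|Q(\zeta)|=a\operatorname{Im}\zeta+\mathcal P_\zeta[\log|Q|],\qquad a\ge0, \tag{3.7}$$
where $\mathcal P_\zeta$ is the Poisson integral.

From (3.6), $\mathbb E|Q|^{-2}\le1$. From (3.5) and Hölder's inequality, $\mathbb E|Q|^p<\infty$ for $p=2\delta/(1+\delta)$. Thus $\log|Q(0)|$ is integrable, and $\mathbb Ea=\mathbb E\log|Q(i)/Q(0)|$. The variables $\log|Q_n(i)/Q_n(0)|$ have mean zero by harmonicity, and they are at least $-\frac12$ by (3.3). Fatou's lemma gives $\mathbb Ea\le0$, so $a=0$.

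Jensen's inequality now bounds $\mathbb E|Q(\zeta)|^p$ by $\mathbb E|Q(0)|^p$ in the upper half-plane. Using (3.3) and subharmonicity, we get $\mathbb E\sup_{0\le x\le1}|Q(x)|^p<\infty$. By the Borel–Cantelli lemma, $Q(x)=O(|x|^d)$ on $\mathbb R$ for a fixed integer $d\ge1$. By (3.7) and (3.3), $Q$ satisfies (2.3).

Put $q=\exp\mathbb E[\log|Q|\mid\mathcal I]$. Applying (2.4) to (3.7) gives, as $y\to\infty$,
$$|Q(y\omega)|\to q,\qquad Q(y\omega)/Q(iy)\to1. \tag{3.8}$$
The convergence is locally uniform in $\operatorname{Im}\omega>0$, because (2.4) also bounds the Poisson integrals of $|\log|Q||$. The second limit follows from the first.

### D. A lower bound at infinity

Let $A=1+h$ with $h\in\mathcal H_0$. Then $A(x)$ extends to a bounded holomorphic function in the upper half-plane, with $A(iy)\to1$. Also $|A|^2$ has compact spectrum in $(-1,1)$.

Take a nonzero Schwartz function $\chi\ge0$ with compact spectrum. For large $y$ we may use $f=|A|^2\chi(x/y)$ in (3.6). By (2.4) and the ergodicity of $W$,
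$$\mathbb E\big[|A/Q|^2\mid\mathcal I\big]\le\mathbb E|A|^2W .$$
Since $A/((\zeta+i)Q)\in H^2$, we have $|A/Q|^2(iy)\le\mathcal P_{iy}[|A/Q|^2]$. Letting $y\to\infty$ gives $q^{-2}\le\mathbb E|A|^2W$. Taking the infimum over $h$, we obtain
$$q^2\kappa\ge1. \tag{3.9}$$

### E. A div–curl identity

First, (3.2) extends to every continuous $f=O(x^{-2})$ with spectrum in $[0,1]$. Indeed, take a Schwartz function $\chi$ with spectrum in $[-1,1]$ and $\chi(0)=1$. Apply (3.2) to
$$e^{i\varepsilon x/2}f((1-\varepsilon)x)\,\chi(\varepsilon x/4)$$
and let $\varepsilon\to0$, using dominated convergence.

Let $r=d+1$ and $k(\omega)=(1+\omega^2)^{-r}$. We look for polynomials $A_y,B_y$ of degree less than $r$ such that
$$\begin{aligned}A_y+e^{iy\omega}B_y&\equiv Q(y\omega)&&\bmod(\omega-i)^r,\\ e^{-iy\omega}A_y+B_y&\equiv e^{-iy\omega}Q(y\omega)&&\bmod(\omega+i)^r.\end{aligned}$$
The terms which couple these two linear systems are $O(y^re^{-y})$. By (3.8), the first right side is $Q(iy)+o(1)$ near $i$. By (3.3) and (3.8), the second is bounded near $-i$. So for large $y$ there is a solution with $A_y=Q(iy)+o(1)$ and $B_y=O(1)$, coefficientwise.

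The function
$$f(\zeta)=k(\zeta/y)\big[Q(\zeta)-A_y(\zeta/y)-e^{i\zeta}B_y(\zeta/y)\big]$$
is entire, satisfies (2.3), and is $O(x^{-2})$ on $\mathbb R$. Therefore $\int f\bar J=0$, that is,
$$\frac1y\int k(x/y)\,Q\bar J\,dx=\frac1y\int(kA_y)(x/y)\,\bar J\,dx+\frac1y\int(kB_y)(x/y)\,e^{ix}\bar J\,dx .$$

We apply (2.4) to each term. The variable $Q\bar J=Q\bar\Psi W$ is integrable by (3.5), so the left side tends to $\mathbb E[Q\bar J\mid\mathcal I]\int k$. The first term on the right is $\kappa\,Q(iy)\int k+o(1)$. The last term tends to zero: by weak mixing, $e^{i(x+\alpha)}\bar J(x)$ with an independent uniform $\alpha$ is ergodic, and it has mean zero. Hence
$$\big|\mathbb E[Q\bar\Psi W\mid\mathcal I]\big|=q\kappa. \tag{3.10}$$

### F. Identification of the limit

By (3.9), (3.10) and the conditional Cauchy–Schwarz inequality,
$$\kappa\le q^2\kappa^2\le\kappa\,\mathbb E[|Q|^2W\mid\mathcal I].$$
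Here $\kappa>0$ by (3.9). In view of (3.5), both inequalities are equalities almost surely. Consequently
$$Q=c\,\kappa^{-1/2}\Psi,\qquad|c|=1, \tag{3.11}$$
with $c$ translation invariant. So $\Psi(x)$ agrees a.e. with an entire function, which is determined by $W$. The zeros of (3.11) do not depend on the subsequence. By Hurwitz's theorem, $\mathcal Z_n^\theta$ converges in law to $\mathcal Z(W)$.

It remains to pass to a single sample. Let $\Lambda_n$ be the law of $(\theta,\mathcal Z_n^\theta)$ given $\mu_n$. These random measures are tight. Any limit $\Lambda$ has first marginal $m$ and is invariant under translations of the configuration. Its mean second marginal is the law of $\mathcal Z(W)$, which is ergodic. Hence $\Lambda$ is almost surely carried by configurations which are generic for that law. For each arc $I$, the invariant measure $\Lambda(I\times\cdot)$ is then $m(I)$ times that law. This gives (1.4) and proves Theorem 1. ∎

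## IV. Universal law for degrees proportional to the sample length

Write $w=|S+Y|^2$, where $Y(z)=N^{-1/2}\sum_{p<N}Y_pz^p$ and $S$ is the corresponding sum for the harmonics. Away from the $a_\nu$ we have $S=O(N^{-1/2})$.

We use the invariance principle of Peligrad and Wu [14, Prop. 2.1]. For a stationary, ergodic, regular noise of finite variance, under $\mathbb P\otimes m$,
$$N^{-1/2}\sum_{p\le Nt}Y_pe^{ip\theta}\Rightarrow g^{1/2}B_t\quad\text{in }D[0,1].$$
Here $g$ is the spectral density at a uniform point, independent of $B$. A nonzero regular noise is linearly purely nondeterministic, so $g>0$ almost surely.

Summation by parts shows that $Y(e^{i(\theta+x/n)})\Rightarrow g^{1/2}G_\lambda(x)$, locally uniformly. In particular the event $w\equiv0$ has vanishing probability and may be ignored. The mass $N^{-1}\sum X_p^2$ has bounded mean. The Gaussian process $G_\lambda$ is stationary and its covariance tends to zero, so it is mixing. Finally, $W(0)=|G_\lambda(0)|^2$ is exponentially distributed. Theorem 1 thus gives $\mathcal Z_n^\theta\rightsquigarrow\mathcal Z_\lambda$, and $\mathcal Z_\lambda$ is mixing because it is a factor of $G_\lambda$.

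We must still exclude that a positive fraction of the zeros escapes to depths much larger than $1/n$. We claim that the convex hull of the spectrum of $\Psi$ is all of $[0,1]$. Its left end is $0$, because $|\Psi(iy)|$ has a nonzero limit. Its right end is deterministic, by ergodicity. Suppose that it equals $1-a<1$. The following argument is modeled on the rigidity of processes with a spectral gap [15].

Put $E=\Psi G_\lambda$. This entire function has polynomial growth on $\mathbb R$ and spectrum in $[0,1+\lambda]$. If $k$ is a Schwartz function with compact spectrum in $(0,a)$, then (3.2) applies to $k\Psi$ and gives $\int k|E|^2=0$. Since $|E|^2$ is real, its spectrum meets $(-a,a)$ only at $0$.

Choose a Schwartz function $\chi\ge0$ with integral one and compact spectrum in $(-a,a)$. Then $\chi*|E|^2$ is a polynomial. It is also a stationary ergodic process, so
$$\chi*|E|^2\equiv\kappa. \tag{4.1}$$
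Thus the integrals of $|E|^2$ over unit intervals have a deterministic bound. As $E$ is reproduced by convolution with a fixed Schwartz function, it has a deterministic bound $C$ on $\mathbb R$. Hence $|E(\zeta)|\le Ce^{(1+\lambda)|\operatorname{Im}\zeta|}$. By (4.1) again, $\max_{|x|\le L}|E|^2\ge\kappa/2$ for a deterministic $L$. Jensen's formula now gives a deterministic bound on the number of zeros of $E$, and hence of $G_\lambda$, in the unit disc.

No such bound exists. The support of the law of $G_\lambda$ contains all the functions $\int_0^1e^{i\lambda\zeta t}\psi(t)\,dt$ with $\psi\in L^2$. Among them are nonzero functions vanishing at $0$ to any prescribed order. By Rouché's theorem, $G_\lambda$ has arbitrarily many zeros in the unit disc with positive probability. This proves the claim.

By the Cartwright–Levinson theorem [16, Lecture 17], a polynomially bounded function whose spectrum has a convex hull of length one has $(1+o(1))L/\pi$ zeros in $|\zeta|\le L$. By Fatou's lemma, $\mathcal Z_\lambda$ has on average at least one point per strip of width $2\pi$. It has at most one, because this is true of each $\mathcal Z_n^\theta$. The counting principle applies with $y_n=0$ and
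$$\rho_\lambda(I)=\mathbb E\,\#\{\zeta\in\mathcal Z_\lambda:\ 0\le\operatorname{Re}\zeta<2\pi,\ \operatorname{Im}\zeta\in I\}.$$
This proves Theorem 2. ∎

## V. Crystallization for long samples

From now on the noise is iid with mean $0$ and variance $1$, and $\lambda=N/n\to\infty$. The symbol $O_P$ denotes a bound in probability. Put
$$\gamma_k=\frac1N\sum_{p<N-k}Y_pY_{p+k},\qquad\Gamma(z)=\sum_{j=0}^{n-1}\gamma_{n-j}z^j .$$
Then $\gamma_0\to1$, and the $\gamma_k$ with $k\ge1$ are centered and uncorrelated, with variances $(N-k)/N^2$. In particular $\|\Gamma\|_2=O_P(\lambda^{-1/2})$. For deterministic $f$ we have
$$\mathbb E\Big|\int f\bar Y\,dm\Big|^2\le\frac{\|f\|_2^2}N,\qquad\mathbb E\Big|\int f\,(|Y|^2-\gamma_0)\,dm\Big|^2\le\frac{2\|f\|_2^2}N. \tag{5.1}$$

We also use a **filtering property**. Let $P$ have degree $d\le N$, bounded coefficient sum $\sum|P_k|$, and zeros at all the $a_\nu$. Then the coefficients of $PS$ with indices from $d$ to $N-1$ vanish. So $PS$ has at most $2d$ nonzero coefficients, each $O(N^{-1/2})$.

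### A. Gaussian limit of the linear term

Let $F$ be the centered complex Gaussian analytic function in the upper half-plane with covariance $\mathbb EF(\omega)\overline{F(\omega')}=i/(\omega-\bar\omega')$. We show that whenever $s\to\infty$ and $s=o(n)$,
$$\sqrt{\lambda s}\;\Gamma(e^{i(\theta+s\omega/n)})\rightsquigarrow F(\omega). \tag{5.2}$$

We have
$$\mathbb E\,\Gamma(z)\overline{\Gamma(z')}=\frac1N\sum_{j<n}\Big(1-\frac{n-j}N\Big)(z\bar z')^j,$$
and the same formula with $zz'$ gives $\mathbb E\,\Gamma(z)\Gamma(z')$. Fix $\theta,\theta'$ such that none of $2\theta$, $2\theta'$, $\theta\pm\theta'$ lies in $2\pi\mathbb Z$. Summing the geometric series shows that the covariances of the two rescaled functions tend to those of two independent copies of $F$. The variances are locally bounded, which gives tightness.

A real linear combination of real and imaginary parts of finitely many values has the form $\sum_{k\ge1}t_k\gamma_k$, with $\sum|t_k|=O(n\sqrt{\lambda/s})$. This is a quadratic form in the $Y_p$ with zero diagonal and operator norm $O((\lambda s)^{-1/2})$. By de Jong's theorem [17, Thm. 5.2], such a form in centered iid variables of finite variance is asymptotically normal when its operator norm is negligible against its standard deviation. The case of vanishing variance is trivial.

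The two functions therefore converge to independent copies of $F$. So the first two moments of the integral in (1.4) converge, and (5.2) follows.

To transfer error bounds to this scale, let $E$ be holomorphic in the closed disc and let $\mathcal K$ be compact in the upper half-plane. Subharmonicity and the monotonicity of integral means give
$$\int\sup_{\omega\in\mathcal K}|E(e^{i(\theta+s\omega/n)})|^{1/2}\,dm\le C_{\mathcal K}\|E\|_{1/2}^{1/2}. \tag{5.3}$$

### B. Linearization of the Blaschke product

Here we assume that $K=0$, or that $K\ge1$ and $N\le n^{2.1}$. Put
$$\epsilon=\frac\ell\lambda+\frac{K\log N}n .$$
In both cases $\epsilon=O(\lambda^{-0.9})$. Define
$$D(z)=\prod_\nu(1-\bar a_\nu z),\qquad M_h(z)=\prod_\nu\Big(1-\frac1h\sum_{k=1}^h(\bar a_\nu z)^k\Big). \tag{5.4}$$
Each factor of $M_h/D$ has the form $\sum_{j<h}(1-j/h)u^j$. Its real part on $\mathbb T$ is at least $\frac12$, by the positivity of the Fejér kernel. Hence $|D|\le2^K|M_h|$. Also $\|M_h-1\|_2^2=O(1/h)$.

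For $K\ge1$ let $M=M_h$ with $h=\lfloor\min(n/K,\sqrt N)\rfloor$. Since $N^{-1/2}\le1/n+1/\lambda$, both $1/h$ and $N^{-1/2}$ are $O(\epsilon)$. For $K=0$ let $M=D=1$. In the Appendix we prove that
$$\int|M|^2d\mu=\gamma_0+O_P(\epsilon),\qquad\sigma_n^2=\gamma_0+O_P(\epsilon). \tag{5.5}$$

Let $R=1/\Phi_n^*$. By (2.1), $\|MR-1\|_2^2=\sigma_n^{-2}\int|M|^2d\mu-1=O_P(\epsilon)$. Hence $\|M(R-1)\|_2^2=O_P(\epsilon)$. On $\mathbb T$ we have $b_n=z^nR/\bar R$, so $|b_n-z^n|\le2\min(1,|R-1|)$. The set where $|M|<\frac12$ has measure $O(\epsilon)$. It follows that
$$\|D(R-1)\|_2^2+\|b_n-z^n\|_2^2=O_P(\epsilon). \tag{5.6}$$

The linearization rests on the exact identity
$$b_n+z^n|R|^2-2z^nR=b_n(1-\bar R)^2\quad\text{on }\mathbb T. \tag{5.7}$$
Its right side is quadratically small. By (2.1), the Fourier coefficients of $|R|^2$ of order at most $n$ are those of $\sigma_n^{-2}w$. No bound on the inverse of the Toeplitz matrix is needed.

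Let $\Delta$ be the part of degree less than $n$ of the Taylor series of $b_n+\sigma_n^{-2}\Gamma$. By (5.6), $\|\Delta\|_2^2=O_P(\epsilon)$. Multiply (5.7) by $|D|^2$ and take the Fourier coefficient of index $j$, where $K\le j<n-K$. The term $z^nR$ does not contribute. We find that this coefficient of $|D|^2\Delta$ equals that of
$$f=|D|^2b_n(1-\bar R)^2-\sigma_n^{-2}z^n|D|^2(w-|Y|^2).$$
The last term is absent if $K=0$. Otherwise $\|DS\|_2=O(N^{-1/2})$ by the filtering property. With (5.6), this gives $\|f\|_1=O_P(\epsilon)$.

On $\mathbb T$ we have $D^2=cz^K|D|^2$ with $|c|=1$. Therefore
$$D^2\Delta=\Delta_0+\Delta_1+z^n\Delta_2,$$
where $\deg\Delta_0<2K$, $\|\Delta_2\|_2=O_P(\epsilon^{1/2})$, and $\Delta_1$ is the block $[2K,n)$ of the Fourier series of $cz^Kf$. Kolmogorov's inequality for the Riesz projection gives $\|\Delta_1\|_{1/2}\le C\|f\|_1=O_P(\epsilon)$.

It remains to bound $\Delta_0$ when $K\ge1$. The Taylor coefficients of $1/D^2$ are $O(j+1)$. So for $j<L\le n$, the $j$-th coefficients of $\Delta$ and of $\Delta_0/D^2$ differ by at most $CL^2\|f\|_1$. By partial fractions, those of $\Delta_0/D^2$ are linear combinations of the $2K$ sequences $\bar a_\nu^j$ and $(j/L)\bar a_\nu^j$. The Gram matrix of these sequences on $j<L$, divided by $L$, has a positive definite limit. Hence, for large $L$,
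$$\|\Delta_0\|_2\le C\big(L^{-1/2}\|\Delta\|_2+L^2\|f\|_1\big).$$
The choice $L=\lfloor\epsilon^{-1/5}\rfloor$ gives $O_P(\epsilon^{3/5})$. Thus there are $E_1,E_2$, holomorphic in the closed disc, with
$$D^2\big(b_n-z^n+\sigma_n^{-2}\Gamma\big)=E_1+z^nE_2,\qquad\|E_1\|_{1/2}=O_P(\lambda^{-0.54}),\quad\|E_2\|_2=O_P(\lambda^{-0.45}). \tag{5.8}$$

### C. Very long samples containing harmonics

Now let $K\ge1$ and $N\ge n^{2.1}$. We compare $\mu$ with $\mu_0=\gamma_0m+\sum|A_\nu|^2\delta_{a_\nu}$.

Put $k_\nu(z)=\sum_{j<n}(\bar a_\nu z)^j$. The monic orthogonal polynomial of $\mu_0$ is $P_0=z^n-\sum c_\nu k_\nu$, where $\gamma_0c_\nu=|A_\nu|^2P_0(a_\nu)$. Since $k_\nu(a_{\nu'})=n\delta_{\nu\nu'}+O(1)$,
$$c_\nu=a_\nu^n/n+O_P(n^{-2}). \tag{5.9}$$
Replacing $\gamma_0$ by $0$ in these equations gives a deterministic polynomial $P_1$ which vanishes at every $a_\nu$. Its coefficient sum is bounded, $\|P_1-z^n\|_2=O(n^{-1/2})$, and $\|P_0-P_1\|_2=O_P(n^{-3/2})$.

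For $\deg P\le n$, put $VP=\sum_{j<n}z^j\int P\bar z^j\,d(\mu-\mu_0)$. Define $T^0$ in the same way from $\mu_0$, on polynomials of degree less than $n$. The orthogonality relations read
$$(T^0+V)(\Phi_n-P_0)=-VP_0 .$$
The moments of $|S|^2dm$ of order at most $n$ differ from those of $\sum|A_\nu|^2\delta_{a_\nu}$ by $O(n/N)$. By (5.1), the corresponding moments of $\mu-\mu_0$ have mean modulus $O(N^{-1/2})$. Hence $\|V\|=O_P(n/\sqrt N)$.

The polynomial $VP_1-\Gamma$ consists of $n$ Fourier coefficients of
$$(P_1-z^n)(|Y|^2-\gamma_0)+P_1|S|^2+P_1(S\bar Y+\bar SY).$$
By (5.1) and the filtering property, the three terms contribute $O_P(N^{-1/2})$, $O(n^{3/2}/N)$ and $O_P(n/N)$ to its $L^2$ norm. The term $V(P_0-P_1)$ is $O_P((nN)^{-1/2})$.

Finally, $T^0\ge\gamma_0$, and $T^0=\gamma_0$ on the orthogonal complement of the $k_\nu$. The projection of $\Gamma$ on their span is $O_P(N^{-1/2})$. Since $n/\sqrt N\le n^{-1/20}$, we obtain
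$$\Phi_n=z^n-\sum_\nu c_\nu k_\nu-\gamma_0^{-1}\Gamma+E,\qquad\|E\|_2=O_P(\lambda^{-1/2}n^{-1/20}). \tag{5.10}$$

### D. Location of the zeros

Assume the hypotheses of Theorem 3. By passing to subsequences, we may assume that one of the two preceding subsections applies for all $n$. Put $z=e^{i(\theta+\ell\omega/n)}$ with $\operatorname{Im}\omega>\frac14$, so that $|z|^n\le\lambda^{-1/4}$. Define
$$F_n^\theta(\omega)=\sqrt{\lambda\ell}\,(z^n-b_n(z))\quad\text{in case B},\qquad F_n^\theta(\omega)=\sqrt{\lambda\ell}\,(z^n-\Phi_n(z))\quad\text{in case C}.$$

If $e^{i\theta}$ is not one of the $a_\nu$, then $1/D(z)$ and $k_\nu(z)$ stay bounded. In case C the hypothesis $N\log N=o(n^3)$ gives $\sqrt{\lambda\ell}/n\to0$ and $\ell=O(\log n)$. So (5.2), (5.3) and (5.8)–(5.10) give $F_n^\theta\rightsquigarrow F$ on $\operatorname{Im}\omega>\frac14$. The zeros of $\Phi_n$ in this region are the solutions of
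$$\sqrt{\lambda\ell}\,z^n=F_n^\theta(\omega). \tag{5.11}$$

For $\operatorname{Im}\omega>\frac12$ the left side tends to zero, so the zeros converge to those of $F$. The covariance of $F$ is a multiple of the Szegő kernel of the half-plane. By the theorem of Peres and Virág [18], its zeros form the determinantal process with the Bergman kernel $-1/(\pi(\omega-\bar\omega')^2)$.

Next put $y_n=\frac12\log(\lambda\ell)$ and $\omega=(\zeta+iy_n)/\ell$, which tends to $i/2$. Locally uniformly in $\zeta$, equation (5.11) becomes
$$e^{in\theta}e^{i\zeta}=\Xi_n^\theta+o(1), \tag{5.12}$$
where $\Xi_n^\theta=F_n^\theta(i/2)\rightsquigarrow\Xi=F(i/2)$, a standard complex Gaussian variable.

Replacing $\theta$ by $\theta+\alpha/n$ multiplies the left side of (5.12) by $e^{i\alpha}$ and changes $\Xi_n^\theta$ by $o(1)$. Averaging over $\alpha$ shows that the phase $e^{in\theta}$ is asymptotically uniform and independent of $(\theta,\Xi_n^\theta)$. Since $\Xi\ne0$ almost surely, Hurwitz's theorem gives
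$$\mathcal Z_n^\theta-iy_n\rightsquigarrow\alpha+2\pi\mathbb Z-i\log|\Xi|, \tag{5.13}$$
with $\alpha$ uniform on $[0,2\pi)$ and independent of $\Xi$. This lattice has one point per strip of width $2\pi$, and $|\Xi|^2$ is exponentially distributed. The counting principle gives crystallization and (1.6). This proves Theorem 3. ∎

Under the hypotheses of Theorem 4 we have $N\ge n^{2.1}$ eventually, so (5.10) holds. Take $y_n=\log n$ and $s=2\log n$. Then $n/\sqrt{\lambda s}\to\beta$. Indeed, $\ell\sim s$ if $\beta>0$. If $\beta=0$, then for each $n$ either $\ell\le\frac32s$ or $\lambda\ge n^3$.

Multiply (5.10) by $n$ and put $z=e^{i(\theta+(\zeta+iy_n)/n)}$. The error satisfies $n\|E\|_2=O_P(n^{-1/20}\sqrt{\log n})$. By (5.2), (5.3) and (5.9), we obtain (5.12) again, now with the limit
$$\Xi=\sum_\nu\frac{u_\nu}{1-\bar a_\nu e^{i\theta}}+\beta F(i/2).$$
This is almost surely nonzero for almost every $\theta$. So (5.13) holds, and the counting principle proves Theorem 4. ∎

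The two regimes match. Apply Theorem 2 and (5.13) to Gaussian white noise along a diagonal sequence. This shows that, as $\lambda\to\infty$, the process $\mathcal Z_\lambda-\frac i2\log(\lambda\log\lambda)$ converges in law to the lattice (5.13) with Gaussian $\Xi$. For every noise covered by Theorem 2, the same crystal therefore appears in the iterated limit $n\to\infty$, then $\lambda\to\infty$. We make no claim about the joint limit for dependent noise.

## Appendix: The prediction error for independent noise

We prove (5.5), keeping the notation of Section V B.

**Small values of the periodogram.** We first show that
$$\int\log^+(\lambda^{-680}/w)\,dm=O_P(1/\lambda). \tag{A1}$$

For each $z\in\mathbb T$, either $|\operatorname{Re}z^p|\ge\frac12$ for at least half of the indices $p$, or the same holds for $\operatorname{Im}z^p$. By the Kolmogorov–Rogozin inequality [19], the corresponding part of $\sum Y_pz^p$ falls in any interval of length $L$ with probability at most $C(L+1)/\sqrt N$. Hence
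$$\mathbb P(w(z)\le t)\le C(t^{1/2}+N^{-1/2}). \tag{A2}$$
For very small values we need the stronger bound
$$\mathbb E\,m\{w\le N^{-170}\}\le CN^{-4}. \tag{A3}$$

To prove it, generate $Y_p$ by choosing between independent copies $Y_p',Y_p''$ with a fair coin. There is $c>0$ such that, outside an event of exponentially small probability, $|Y_p'-Y_p''|\ge c$ on a set $I$ of at least $cN$ indices. Condition on everything except the coins in $I$.

Consider the $O(N^8)$ polynomials $\sum\pm(Y_p'-Y_p'')z^p$ having between one and eight terms, all indexed in $I$. Nazarov's form of Turán's lemma [20] states that a polynomial $P$ with $k$ terms satisfies
$$\sum_j|P_j|\le(C/m(\Omega))^{k-1}\sup_\Omega|P|$$
for every measurable $\Omega\subset\mathbb T$ of positive measure. So each of our polynomials has modulus at most $2N^{-169/2}$ only on a set of measure $O(N^{-12})$. The union of these sets has measure $O(N^{-4})$.

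Fix $z$ outside this union. Two distinct coin configurations which both give $w(z)\le N^{-170}$ must differ in at least nine places. The Hamming balls of radius four around such configurations are therefore disjoint. So these configurations have total probability at most $\binom{|I|}{4}^{-1}=O(N^{-4})$. This proves (A3).

On $\mathbb T$ we can write $w=c_0\prod|z-\xi_j|^2$, with fewer than $N$ factors and $|\xi_j|\le1$. Then $c_0\le\int w\,dm\le4^Nc_0$. Since $\int w\,dm$ tends in probability to a positive constant, $\|\log w\|_2=O_P(N)$. By (A3) and the Cauchy–Schwarz inequality,
$$\int\log^+(N^{-170}/w)\,dm=O_P(1/N).$$
This proves (A1) if $\lambda\ge N^{1/4}$. Otherwise we must add the integral of $m\{w\le t\}\,dt/t$ from $N^{-170}$ to $\lambda^{-680}$. By (A2) its mean is $O(\lambda^{-340}+N^{-1/2}\log N)=O(1/\lambda)$.

**Upper bounds.** Let $K\ge1$. The polynomials $M_h$ are uniformly bounded on $\mathbb T$, and $\|M_h\|_2^2=1+O(1/h)$. The filtering property gives $\|M_hS\|_2^2=O(h/N)$. Expanding $w=|S+Y|^2$ and using (5.1), we find
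$$\mathbb E\Big|\int|M_h|^2d\mu-\gamma_0\Big|\le C/h\qquad(1\le h\le\sqrt N).$$
This gives the first statement of (5.5). By (2.2) it also gives the upper bound in the second, and $\mathbb E(\sigma_k^2-\gamma_0)^+\le C((k+1)^{-1}+N^{-1/2})$. Summing over $k<n$, we obtain
$$\log\det(T_n/\gamma_0)\le O_P(n\epsilon). \tag{A4}$$
If $K=0$, all these upper bounds follow from $\sigma_k^2\le\int d\mu=\gamma_0$.

**Lower bound.** Define the positive semidefinite matrix
$$\mathsf C_{jk}=\frac1N\sum_{t=2n-1}^{N-1}Y_{t-j}Y_{t-k},\qquad0\le j,k<2n .$$
Its off-diagonal entries have mean square at most $1/N$. The numbers $\gamma_0-\mathsf C_{jj}$ lie in $[0,\gamma_0]$ and have mean at most $2/\lambda$. So the eigenvalues $c_1\le\dots\le c_{2n}$ of $\mathsf C/\gamma_0$ satisfy
$$\Big|\sum(c_i-1)\Big|+\sum(c_i-1)^2=O_P(n/\lambda). \tag{A5}$$

Let $t_1\le\dots\le t_{2n}$ be the eigenvalues of $T_{2n}/\gamma_0$. For a polynomial $P$ of degree less than $2n$,
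$$\int|P|^2d\mu=\frac1N\sum_t\Big|\sum_kP_kX_{t-k}\Big|^2,$$
where $X$ is extended by zero. Keep only the terms $2n-1\le t<N$. If $P$ vanishes at all the $a_\nu$, the harmonics drop out of these terms. Hence $T_{2n}\ge\mathsf C$ on a subspace of codimension $K$, and $t_{i+K}\ge c_i$ by the minimax principle.

Put $\tau=\frac12\lambda^{-680}$ and write $\log t=\log\max(t,\tau)-\log^+(\tau/t)$. For $c\ge0$ we have $\log\max(c,\tau)\ge(c-1)-C\ell(c-1)^2$. With (A5), this gives
$$\sum_i\log\max(t_i,\tau)\ge K\log\tau+\sum_{i\le2n-K}\log\max(c_i,\tau)\ge-O_P(K\ell+n\ell/\lambda).$$

Let $e_i$ be the eigenvectors of the form $\int|P|^2d\mu$, viewed as polynomials orthonormal in $L^2(m)$. Then $\gamma_0t_i=\int|e_i|^2w\,dm$, and $\sum|e_i|^2=2n$ on $\mathbb T$. The function $t\mapsto\log^+(\tau/t)$ is convex. Jensen's inequality and (A1) give
$$\sum_i\log^+(\tau/t_i)\le2n\int\log^+(\tau\gamma_0/w)\,dm=O_P(n/\lambda).$$

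Thus $\log\det(T_{2n}/\gamma_0)\ge-O_P(n\epsilon)$. The $\sigma_k$ are nonincreasing, so (2.2) gives $\sigma_n^{2n}\ge\det T_{2n}/\det T_n$. Together with (A4), this yields $\log(\sigma_n^2/\gamma_0)\ge-O_P(\epsilon)$ and completes the proof of (5.5). ∎
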